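# THE PRICE OF HAVING NO NULL ACTION IN CONSTRAINED MDPS WITH HARD STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a constrained MDP with hard stopping, an agent plays $H$-step episodes until $T$ episodes have passed or its total cost exceeds a budget $B=Tb$. Square-root regret is known for this model even without a null action. We ask what the missing null action costs, and find two separate prices. First, rewards can no longer be shifted into $[0,1]$. For rewards in $[-1,1]$, the minimax regret with $S$ states and $A$ actions is $\widetilde\Theta\big((H^5SA/b)^{1/3}T^{2/3}\big)$, and the exponent $2/3$ persists under full feedback. Second, even for rewards in $[0,1]$, a null action lowers the minimax regret from $\widetilde\Theta(\sqrt{H^4SAT/b})$ to $\widetilde\Theta(\sqrt{H^3SAT/\min\{b,1\}})$. These rates hold down to budgets that are polylogarithmic in $T$. One algorithm attains all of them and adapts to the unknown sign and size of the optimal value.

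## 1 INTRODUCTION

Anonymous (2026) introduced constrained Markov decision processes (CMDPs) with hard stopping. Their algorithm, AOGD, has leading regret $\widetilde O((1+b^{-1/2})H^2S\sqrt{AT})$, although the agent can neither take a null action nor skip an episode. In stochastic bandits with knapsacks, a null arm is known to be a mere convenience (Sankararaman and Slivkins, 2021). These facts suggest that a null action has no statistical value.

**The Question.** We ask whether that is true. A null action lets the agent stop spending in the middle of an episode. It also lets the agent stop losing when every policy is unprofitable. The second use is invisible when rewards lie in $[0,1]$. With a fixed horizon that range is only a normalization. Under hard stopping it is not, because adding a constant to the rewards pays the agent for surviving.

For example, let $H=1$ and $B=T/4$. The action *wait* loses $1/8$ and costs nothing. The action *burn* loses $p$ on average and costs $1$. Waiting out the horizon loses $T/8$, and burning the whole budget loses $pT/4$. At $p=1/4$ burning is better by $T/16$, yet waiting is optimal once the rewards are shifted by $1$. Near $p=1/2$ the agent must choose between the two exits before it can tell them apart, and progress toward the exit it abandons is wasted.

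**Our Results.** Let $V$ be the fluid value of the instance (Section 3), and let
$$\mathcal E\approx\sqrt{H^3SAT}+|V|\sqrt{H^2SA/B}.$$
Up to logarithmic factors, we prove that the optimal regret without a null action is
$$\mathcal E\quad\text{if }V\ge0,\qquad\qquad \mathcal E+\min\Big\{|V|^{1/3}\mathcal E^{2/3},\ \frac{|V|\,\mathcal E^2}{\Delta^2}\Big\}\quad\text{if }V<0.$$
Here $\Delta$ is a lower bound on the gap between the losses of the two exits. The algorithm knows neither $V$ nor $\Delta$. When the loss is linear in $T$, the $\sqrt T$ rate returns only once the gap reaches order $T^{3/4}$.

For $V\ge0$ we also identify what makes costs hard to learn. If the expected remaining cost of an episode can always be held to at most $\kappa$, the second term of $\mathcal E$ improves to $V\sqrt{\kappa HSA/B}$. This is tight for every $\kappa\in[1,H]$, and a null action gives $\kappa=1$. Sections 5 and 6 state the parameter ranges, and Table 1 lists the worst-case consequences.

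**Table 1:** Minimax regret up to logarithmic factors, for $B\ge\widetilde\Omega(H^3S^5A)$ and under the standing conditions of Section 6. For the bottom-left entry, Anonymous (2026) proved the lower bound and an upper bound larger by a factor $\sqrt{S(1+b)}$.

| Available way out | Rewards in $[0,1]$ | Rewards in $[-1,1]$ |
|---|---|---|
| Null action at every step | $\sqrt{H^3SAT/\min\{b,1\}}$ | $\sqrt{H^3SAT/\min\{b,1\}}$ |
| Skipping whole episodes | $\sqrt{H^4SAT/b}$ | $\sqrt{H^4SAT/b}$ |
| None | $\sqrt{H^4SAT/b}$ | $(H^5SA/b)^{1/3}\,T^{2/3}$ |

## 2 RELATED WORK

**Bandits with knapsacks.** Badanidiyuru et al. (2018) found the minimax rate for nonnegative rewards. Guo and Liu (2025) treat contextual problems with small budgets. Bernasconi et al. (2024) handle stochastic negative rewards by translation, in a replenishable model whose interaction does not stop. Sharoff et al. (2020) study budgeted bandits with an option to give up. The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014) and switching costs (Dekel et al., 2014), where full feedback removes it. We know of no earlier $T^{2/3}$ lower bound for stationary tabular hard-stopping problems, and of no minimax separation caused by a null action.

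**CMDPs.** The closest work is Anonymous (2026). We take the protocol from it, as well as the idea of lowering the price until the optimistic Lagrangian value is nonnegative. Brantley et al. (2020) study episodic learning with knapsacks. Liu et al. (2025) combine discretized prices with variance-aware bonuses to obtain sharp PAC bounds for CMDPs.

**Borrowed techniques.** Our planner uses the monotone bonus of Zhang et al. (2021). The bound on variance by action gaps for signed rewards follows Dann et al. (2023). Exponential queue potentials appear, for example, in Sinha and Vaze (2024). Our lower bounds use the tree of Domingues et al. (2021). The new ingredients are the two-exit structure, the race that chooses between the exits, and the variance bound in terms of $\kappa$.

## 3 PRELIMINARIES

Each episode begins in a state drawn from a fixed law. At a *row* $(h,s,a)$, the agent observes a triple $(r,c,s')\in[-1,1]\times[0,1]\times\mathcal S$, drawn independently of the past from an unknown law fixed for that row. (Anonymous (2026) fix only the conditional means and the transition law.)

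Write $G_k^r,G_k^c$ for the total reward and cost of episode $k$. The budget is $B=Tb$, with $H\le B\le HT$. Play ends after episode $T$, or after the first episode that takes the total cost above $B$. That crossing episode is not credited, and every other episode is. Let $\mathsf{Rew}_T$ be the credited reward and $\mathrm{OPT}_{\rm HS}$ its largest expectation over strategies that know the model. The regret is $\mathrm{Reg}_{\rm HS}=\mathrm{OPT}_{\rm HS}-\mathsf{Rew}_T$.

Let $R(\pi),C(\pi)$ be the expected episode totals of a deterministic Markov policy, extended linearly to mixtures $q$. For a price $\lambda$ of either sign, set
$$J(\lambda)=\max_\pi\{R(\pi)-\lambda C(\pi)\}.$$
The *fluid value* is
$$V=\max_q R(q)\min\{T,\,B/C(q)\}.$$
When $J(0)<0$, every policy loses, and we define
$$L_{\rm wait}=T\min_\pi|R(\pi)|,\qquad L_{\rm burn}=B\min_\pi\frac{|R(\pi)|}{C(\pi)},\qquad L=\min\{L_{\rm wait},L_{\rm burn}\}.$$
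Division by zero gives $+\infty$. The *exit gap* is $\Delta=\min\{|L_{\rm wait}-L_{\rm burn}|,\,L\}$.

**Lemma 3.1 (Fluid value).**

(a) If $J(0)\ge0$, then $V=\min_{\lambda\ge0}\{\lambda B+TJ(\lambda)_+\}\ge0$.

(b) If $J(0)<0$, then $V=-L<0$.

(c) In both cases, $|\mathrm{OPT}_{\rm HS}-V|\le H+|V|\sqrt{2H/B}$.

A number $\kappa\in[1,H]$ is a *braking cost* if, from every stage and state, some policy has expected remaining cost at most $\kappa$. The choice $\kappa=H$ is always valid. A *null action* ends the current episode with no further reward or cost. If one is available at every step, then $\kappa=1$ is valid and $V\ge0$.

We write $\lesssim$ and $O(\cdot)$ for bounds up to universal constants. A tilde also hides logarithms of $S,A,H,T,1/\delta$.

## 4 ALGORITHM

The algorithm receives $S,A,H,T,B$, a confidence level $\delta\in(0,1)$, and a braking cost $\kappa$, which may be $H$. With $c_0$ a sufficiently large universal constant, define
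$$\ell=\log\frac{100S^2AH^2T^2}{\delta},\qquad K=c_0H^2SA\ell^2,\qquad \bar K=K\max\{1,(KS^4/B)^{1/3}\}.$$
Before episode $k$, the planner of Appendix A maps a price $\lambda$ to an optimistic value $J_k(\lambda)$ and a greedy policy. To *play at price* $\lambda$ means to execute that policy.

**Pacing.** While some policy may still be profitable, the algorithm keeps a queue $Z$ of excess spending. It uses the price $\phi(\lfloor Z\rfloor)$, where
$$\phi(z)=\eta(e^{\eta z}-1),\qquad \eta=\frac1{8\Gamma},\qquad \Gamma=\sqrt{\kappa KB/H}+KS.$$
The exponential shape lets the price find its unknown scale $V/B$.

**Racing the exits.** Once every policy is known to lose, the algorithm keeps an optimistic estimate $u$ of the total loss. The two exits have scores
$$\mathrm{score}_{\rm wait}=J_k(0)+u/T,\qquad \mathrm{score}_{\rm burn}=J_k(-u/B).$$
A nonnegative score means that the exit might lose at most $u$. The burn price is negative, so spending is subsidized. Counters $x_{\rm wait},x_{\rm burn}$ record the fraction of each exit completed so far. The algorithm commits when a counter reaches
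$$\tau(u)=25\Big(\frac{\mathcal E(u)}u\Big)^{2/3},\qquad\text{where}\quad \mathcal E(u)=\sqrt{\bar KHT}+u\sqrt{\bar K/B}.$$

> **Algorithm 1: Pace, Race, Commit**
>
> Start in the pacing phase with $Z=0$, $u=1$, $x_{\rm wait}=x_{\rm burn}=0$, and both exits open. In each episode $k$:
>
> 1. If $J_k(0)<0$, enter the exit phase permanently.
> 2. *Pacing phase.*
>    - While $J_k(\phi(\lfloor Z\rfloor))<0$, set $Z\leftarrow[Z-b]_+$.
>    - Play at price $\phi(\lfloor Z\rfloor)$. If the episode is credited, set $Z\leftarrow[Z+G_k^c-b]_+$.
> 3. *Exit phase.*
>    - If both exits are open and some $x_i\ge\tau(u)$, commit to one such $i$ by closing the other exit.
>    - While $u<3HT$ and every open exit has a negative score, set $u\leftarrow u+1$.
>    - Choose an open exit with the largest score. For wait, play at price $0$ and add $1/T$ to $x_{\rm wait}$. For burn, play at price $-u/B$ and add $G_k^c/B$ to $x_{\rm burn}$.

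The pacing loop terminates because $\phi(0)=0$ and $J_k(0)\ge0$ in that phase. A whole run makes $O(HT)$ planner calls.

## 5 REGRET UPPER BOUND GUARANTEES

Both theorems assume $B\ge KS=\widetilde O(H^2S^2A)$ and hold with probability at least $1-\delta$.

**Theorem 5.1 (Nonnegative value).** If $V\ge0$, Algorithm 1 satisfies
$$\mathrm{Reg}_{\rm HS}\le\widetilde O\left(\sqrt{H^3SAT}+V\sqrt{\frac{\kappa HSA}{B}}+H^2S^2A\Big(1+\frac VB\Big)\right).$$

**Theorem 5.2 (Negative value).** If $V=-L<0$, then with $\mathcal E=\mathcal E(L)$, Algorithm 1 satisfies
$$\mathrm{Reg}_{\rm HS}\lesssim\mathcal E+\min\Big\{L^{1/3}\mathcal E^{2/3},\ \frac{L\mathcal E^2}{\Delta^2}\Big\}.$$

For fixed $S,A,H$, both bounds are sublinear in $T$ for a suitable polylogarithmic budget.

If $B\ge HKS^4$, then $\bar K=K$ and the last term of Theorem 5.1 is dominated by the others. Substituting $|V|\le HT$ then gives the upper bounds in Table 1. For the middle row, model skipping by one extra initial stage, which ensures $V\ge0$.

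### 5.1 PROOF SKETCH

**1. Learning at a price (Lemmas A.1 and A.2).** The planner's error is governed by the variance of the optimal priced value along an episode. Up to a term that can be absorbed, this variance is $O(H^2+\kappa\lambda^2C(\pi))$ for $\lambda\ge0$. The reason is that the priced value never falls below $-H-\lambda\kappa$. For $\lambda<0$ the same bound holds with $H$ in place of $\kappa$.

**2. Pacing (Lemma B.1).** The queue potential bounds the reward from below, and weak duality bounds it from above. Comparing the two when the queue is largest controls the largest price.

**3. Racing (Lemma B.2).** Completing a fraction $x$ of exit $i$ loses at least about $L_ix$. Optimism keeps that loss below about $Lx+\mathcal E\sqrt x$. Hence $L_i-L$ is at most about $\mathcal E/\sqrt x$. The abandoned exit wastes about $Lx$, and the two errors balance at $x=(\mathcal E/L)^{2/3}$.

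## 6 REGRET LOWER BOUND GUARANTEES

The smallest example already shows the change of exponent.

**Proposition 6.1 (Full feedback).** Let $H=S=1$, $A=2$ and $B=T/4$, with known deterministic costs and rewards in $[-1,0]$. Every learner has expected regret $\Omega(T^{2/3})$ on some such instance, even if both actions' rewards are revealed after every episode.

For the next two theorems, assume $A\ge2$, $H\ge3\log_2S$ and $b\le H/32$, and let $S$ exceed a universal constant. For a target value $V_0$ with $|V_0|\le HT/40$, put
$$\mathcal E_*=\sqrt{H^3SAT}+|V_0|\sqrt{\kappa HSA/B},$$
and assume $\mathcal E_*\le|V_0|/100$.

**Theorem 6.2 (Price of braking).** For every $\kappa\in[1,H]$ and every learner, some instance with braking cost $\kappa$ and $|V-V_0|\le|V_0|/10$ has $\mathbb E[\mathrm{Reg}_{\rm HS}]\gtrsim\mathcal E_*$.

**Theorem 6.3 (Price of commitment).** Let $\kappa=H$, $V_0=-L_0<0$, and $\mathcal E_*\le\Delta\le\sqrt{L_0\mathcal E_*}$. For every learner, some instance with $L_{\rm wait}=L_0$ and $L_{\rm burn}=L_0\pm\Delta$ has
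$$\mathbb E[\mathrm{Reg}_{\rm HS}]\gtrsim\min\{\Delta,\ L_0\mathcal E_*^2/\Delta^2\}.$$

The choice $\Delta=L_0^{1/3}\mathcal E_*^{2/3}$ matches the first branch of Theorem 5.2, and larger gaps match the second. Beyond $\sqrt{L_0\mathcal E_*}$ the upper bound is $\widetilde O(\mathcal E_*)$ when $\bar K=K$. Theorem 6.2 matches this, since its negative instances have the largest possible exit gap.

**Construction and proof idea.** A tree turns the MDP into a bandit with $\Omega(HSA)$ arms, each of which exhausts the budget in about $T/4$ episodes. One more arm waits at no cost. At most one burning arm beats waiting, by $\Delta$. Searching for it uses a fraction of order $\mathcal E_*^2/\Delta^2$ of the budget. A learner that searches in vain and then waits has wasted that fraction of $L_0$. A learner that does not search risks losing $\Delta$. Appendix C gives the proofs and derives the lower bounds in Table 1.

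## 7 CONCLUSION

The ability to stop spending is worth a factor $\sqrt{H/\max\{b,1\}}$ in minimax regret. The ability to stop losing changes the exponent of $T$ from $2/3$ to $1/2$. Our results concern one budget in a stationary environment. The dependence on $S$ is sharp only above a polynomial budget threshold, which we have not optimized.

## A CONFIDENCE CONSTRUCTION AND BACKWARD INDUCTION

### A.1 The planner

Treat the draw of the initial state as a stage $0$ with a single row and no reward or cost. Fix $\lambda$, and put
$$m=H(1+|\lambda|),\qquad m_h=\min\{H,H-h+1\}(1+|\lambda|).$$
For a row with $n\ge1$ past samples and a function $f(r,c,s')$, let $\widehat{\mathbb E}f$ and $\hat\sigma(f)$ be the empirical mean and standard deviation. Define
$$\mathcal B(f)=\widehat{\mathbb E}f+\max\{\sqrt\alpha\,\hat\sigma(f),\ 2m\alpha\},\qquad\alpha=8\ell/n.$$
Set $\mathcal B(f)=\infty$ when $n=0$. Starting from $\bar W_{H+1}=0$, the planner computes
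$$\bar Q_h(s,a)=\min\{m_h,\ \mathcal B(r-\lambda c+\bar W_{h+1}(s'))\},\qquad\bar W_h(s)=\max_a\bar Q_h(s,a).$$
It returns $J_k(\lambda)=\bar W_0$ and a deterministic greedy policy. By induction $|\bar W_h|\le m_h$, so every argument of $\mathcal B$ is bounded by $m$.

Let $W_h,Q_h$ be the true optimal values for the reward $r-\lambda c$, and put $f_h^*=r-\lambda c+W_{h+1}(s')$. Then $W_0=J(\lambda)$.

### A.2 The good event

Since $Z\le B$, all queried prices lie in the deterministic set
$$\Lambda=\{\phi(j):j=0,\dots,\lfloor B\rfloor\}\cup\{-u/B:u=1,\dots,3HT\},\qquad|\Lambda|\le5HT.$$
Draw $T$ independent samples for each row in advance. For every row, $n\le T$, $\lambda\in\Lambda$ and next state $s'$, require
$$|\widehat{\mathbb E}f_h^*-\mathbb Ef_h^*|\le\hat\sigma(f_h^*)\sqrt{2\ell/n}+6m\ell/n,\tag{A.1}$$
$$\hat\sigma(f_h^*)^2\le2\operatorname{Var}f_h^*+5m^2\ell/n,\tag{A.2}$$
$$|\widehat P(s')-P(s')|\le\sqrt{2P(s')\ell/n}+\ell/n.\tag{A.3}$$
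Inequality (A.1) fails with probability at most $3e^{-\ell}$ (Audibert et al., 2009, Theorem 1). Bernstein's inequality, applied to $(f_h^*-\mathbb Ef_h^*)^2$ and to the indicator of $s'$, bounds the other two failure probabilities by $e^{-\ell}$ and $2e^{-\ell}$.

Next let $X_k\in[0,M]$ be adapted, with conditional means $\mu_k$. Its predictable variance is at most $M\sum\mu_k$. Apply the maximal inequality of Freedman (1975) at the variance levels $jM^2$, $j\le T$, and solve for $\sum\mu_k$. Except with probability $2Te^{-\ell}$, every prefix satisfies
$$\sum\mu_k\lesssim\sum X_k+M\ell,\qquad\Big|\sum(X_k-\mu_k)\Big|\lesssim\sqrt{M\ell\sum X_k}+M\ell.\tag{A.4}$$

Each played episode belongs to one of three *classes*: pace, wait or burn. Its class, price $\lambda_k$ and policy $\pi_k$ are determined before it starts. We require (A.4) for the following sequences, set to zero outside the relevant episodes:

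- for each class, $G_k^r+H$ and $G_k^c$;
- for each class and each $\lambda'\in\Lambda$, $|\lambda_k|G_k^c\mathbf 1\{|\lambda_k|\le|\lambda'|\}$;
- $\sum_{h=0}^H1/(n_{k,h}\vee1)$, where $n_{k,h}$ is the past count of the row visited at stage $h$.

Let $\xi_k$ be the conditional mean of the last sequence. Each of the at most $2HSA$ rows contributes at most $2+\log T$ to its realized sum. Hence
$$\sum_k\xi_k\lesssim HSA\ell.\tag{A.5}$$
The total failure probability is at most $(40H^2SAT^2+4HS^2AT+44HT^2)e^{-\ell}\le\delta$. All statements about Algorithm 1 below are made on the complementary event.

### A.3 Planning error

**Lemma A.1 (One episode).** We have $J_k(\lambda)\ge J(\lambda)$ for all $k$ and $\lambda\in\Lambda$. If episode $k$ is played at price $\lambda$, then
$$d_k:=J_k(\lambda)-R(\pi_k)+\lambda C(\pi_k)\lesssim\sqrt{\ell\xi_k\big(H^2+\kappa'\lambda^2C(\pi_k)\big)}+mS\ell\xi_k.$$
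Here $\kappa'=\kappa$ if $\lambda\ge0$, and $\kappa'=H$ otherwise.

*Proof.* **Optimism.** We first show that $\mathcal B$ is monotone. Let $f\le f'$ both be bounded by $m$. If $\hat\sigma(f)\le2m\sqrt\alpha$, then $\mathcal B(f)=\widehat{\mathbb E}f+2m\alpha\le\mathcal B(f')$. Otherwise $w=1+\sqrt\alpha(f-\widehat{\mathbb E}f)/\hat\sigma(f)$ is nonnegative, and Cauchy–Schwarz gives
$$\mathcal B(f)=\widehat{\mathbb E}[wf]\le\widehat{\mathbb E}[wf']\le\widehat{\mathbb E}f'+\sqrt\alpha\,\hat\sigma(f')\le\mathcal B(f').$$
By (A.1), $\mathcal B(f_h^*)\ge Q_h$. Backward induction now gives $D_h:=\bar W_h-W_h\in[0,2m]$, which proves the first claim.

**Surplus.** At a row, put $e_h=\bar Q_h-\mathbb E[f_h^*+D_{h+1}(s')]$. Center $D_{h+1}$ at its true mean. Then (A.3), Cauchy–Schwarz, and the consequence $\widehat P\le2P+2\ell/n$ of (A.3) give
$$(\widehat{\mathbb E}-\mathbb E)D_{h+1}\le\sqrt{\frac{2S\ell\operatorname{Var}D_{h+1}}n}+\frac{2mS\ell}n,\qquad\hat\sigma(D_{h+1})^2\le2\operatorname{Var}D_{h+1}+\frac{8m^2S\ell}n.$$
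Combine these with (A.1), (A.2) and the triangle inequality for $\hat\sigma$. For a universal constant $c_1\geq 2$,
$$e_h\le\bar e_h:=c_1\left(\sqrt{\frac{\ell\operatorname{Var}f_h^*}{n\vee1}}+\sqrt{\frac{S\ell\operatorname{Var}D_{h+1}}{n\vee1}}+\frac{mS\ell}{n\vee1}\right).$$
At $n=0$ this holds because $e_h\le2m$.

From now on fix the history. Let $\mathbb E$ average over one episode of $\pi_k$, and let $\operatorname{Var}$ refer to the visited row. Put
$$\Sigma=\mathbb E\sum_h\bar e_h,\qquad\Omega=\mathbb E\sum_h\operatorname{Var}f_h^*.$$
Telescoping gives $d_k=\mathbb E\sum_he_h\le\Sigma$. Since $\pi_k$ is greedy, $0\le D_h(s_h)\le\bar e_h+P_hD_{h+1}$. Using $D_{H+1}=0$, we obtain
$$\mathbb E\sum_h\operatorname{Var}D_{h+1}\le\mathbb E\sum_h\big[D_h(s_h)^2-(P_hD_{h+1})^2\big]\le4m\Sigma.$$
Cauchy–Schwarz yields $\Sigma\lesssim\sqrt{\ell\xi_k\Omega}+\sqrt{mS\ell\xi_k\Sigma}+mS\ell\xi_k$. Therefore
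$$d_k\le\Sigma\lesssim\sqrt{\ell\xi_k\Omega}+mS\ell\xi_k.\tag{A.6}$$
It suffices to prove
$$\Omega\lesssim H^2+\kappa'\lambda^2C(\pi_k)+md_k,\tag{A.7}$$
because the resulting term $\sqrt{m\ell\xi_kd_k}$ in (A.6) is absorbed by the AM–GM inequality.

**Variance at any price.** Let $\mathrm{gap}_h=W_h(s_h)-Q_h(s_h,a_h)\ge0$. By optimism, $\mathbb E\sum_h\mathrm{gap}_h\le d_k$. The expected sum of the remaining gaps from any state is at most $2m$, so $\mathbb E(\sum_h\mathrm{gap}_h)^2\le4md_k$. The martingale differences $f_h^*-Q_h$ sum to $G_k^r-\lambda G_k^c+\sum_h\mathrm{gap}_h-J(\lambda)$, and $\Omega$ is the variance of this sum. Thus
$$\Omega\le3\big(H^2+H\lambda^2C(\pi_k)+4md_k\big),$$
which is (A.7) with $\kappa'=H$.

**Variance at a nonnegative price.** Let $U_h\le\kappa$ be the least expected remaining cost from $(h,s_h)$. Then $\mathbb EU_h\le C(\pi_k)$, and
$$X_h:=W_h(s_h)+H\in[-\lambda U_h,\,2H].$$
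Put $\bar X_h=\mathbb E[X_{h+1}\mid s_h]$, and let $r_h,c_h$ be the means at the visited row. Then $X_h-\bar X_h=r_h-\lambda c_h+\mathrm{gap}_h$, which is zero at $h=0$. Since $X_{H+1}=H$,
$$\mathbb E\sum_{h=0}^H\operatorname{Var}W_{h+1}\le H^2+\mathbb E\sum_{h=0}^H(X_h^2-\bar X_h^2)\le H^2+2\,\mathbb E\sum_{h=1}^HX_h(r_h-\lambda c_h+\mathrm{gap}_h).$$
The three products satisfy
$$X_hr_h\le2H+\lambda U_h\le3H+\frac{\kappa\lambda^2U_h}H,\qquad-\lambda X_hc_h\le\kappa\lambda^2c_h,\qquad X_h\mathrm{gap}_h\le2H\,\mathrm{gap}_h.$$
So the sum of variances is at most $7H^2+4\kappa\lambda^2C(\pi_k)+4Hd_k$. Finally, $\operatorname{Var}f_h^*\le3(1+\lambda^2c_h+\operatorname{Var}W_{h+1})$, which proves (A.7). ∎

For an initial segment $I$ of a class, let $n_I,r_I,c_I$ be its size, realized reward and realized cost. Define
$$\mathrm{err}_{\kappa'}(I,\bar\lambda)=\sqrt{KHn_I}+\bar\lambda\sqrt{\kappa'Kc_I/H}+(1+\bar\lambda)KS.$$

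**Lemma A.2 (One class).** Suppose $|\lambda_k|\le\bar\lambda$ on $I$. Let $\kappa'=\kappa$ for the pacing class and $\kappa'=H$ for the other two. Then
$$\sum_{k\in I}\big(J_k(\lambda_k)+\lambda_kG_k^c\big)-r_I\le\mathrm{err}_{\kappa'}(I,\bar\lambda).\tag{A.8}$$
Moreover, for every real $\lambda$,
$$r_I-\lambda c_I\le n_IJ(\lambda)+\mathrm{err}_1(I,|\lambda|).\tag{A.9}$$

*Proof.* The left side of (A.8) equals
$$\sum_Id_k+\sum_I\big(R(\pi_k)-G_k^r\big)+\sum_I\lambda_k\big(G_k^c-C(\pi_k)\big).$$
By Lemma A.1, Cauchy–Schwarz, (A.4) and (A.5),
$$\sum_Id_k\lesssim\ell\sqrt{HSA\big(H^2n_I+\kappa'\bar\lambda^2(c_I+H\ell)\big)}+(1+\bar\lambda)H^2S^2A\ell^2.$$
By (A.4), the second sum is $O(H\sqrt{\ell n_I}+H\ell)$. Prices within a class have a common sign. So (A.4), with $\lambda'$ the price of largest modulus in $I$, bounds the third sum by $O(\bar\lambda\sqrt{H\ell c_I}+\bar\lambda H\ell)$. For large $c_0$ these bounds give (A.8).

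For (A.9), sum $R(\pi_k)-\lambda C(\pi_k)\le J(\lambda)$ over $I$ and apply (A.4) to the unweighted rewards and costs. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 The benchmark

Fix any strategy, and let $n$ count its episodes, including a crossing episode. Let $R_k,C_k$ be the conditional means of $G_k^r,G_k^c$ given the past. Every occupancy measure is a mixture of those of deterministic Markov policies, so $(R_k,C_k)=(R(q),C(q))$ for some $q$. Put
$$y=\frac1B\sum_{k\le n}C_k,\qquad\zeta=\frac1B\Big|\sum_{k\le n}(G_k^c-C_k)\Big|.$$
The total cost is at most $B+H$, and the conditional variance of $G_k^c$ is at most $HC_k$. Play ends only when $n=T$ or the total cost exceeds $B$. Hence
$$\mathbb Ey\le1+\frac HB,\qquad\mathbb E\zeta\le\sqrt{\frac{2H}B},\qquad\max\Big\{\frac nT,y\Big\}\ge1-\zeta,\qquad\Big|\mathbb E\,\mathsf{Rew}_T-\mathbb E\sum_{k\le n}R_k\Big|\le H.\tag{B.1}$$

*Proof of Lemma 3.1.* (a) Clearly $V\ge0$. So $V$ is also the maximum of $tR(q)$ over $q$ and $0\le t\le\min\{T,B/C(q)\}$. This is a linear program in the vector $tq$, and the stated minimum is its dual. A minimizer satisfies $\lambda^*\le V/B$.

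(b) Here $-V=\min_q\min\{T|R(q)|,\,B|R(q)|/C(q)\}$. Each of the two expressions is minimized by a single policy.

(c) In case (a), every strategy has
$$\mathbb E\sum R_k\le TJ(\lambda^*)_++\lambda^*B\,\mathbb Ey\le V(1+H/B).$$
In case (b), $R_k\le-L\max\{1/T,C_k/B\}$, so $\sum R_k\le-L(1-\zeta)$.

Conversely, play a maximizing $q$ afresh in every episode, and put $t=\min\{T,B/C(q)\}$. Then $\sum R_k=Vn/t$ and $n/t=\max\{n/T,y\}\ge1-\zeta$. Also $\mathbb En\le\min\{T,(B+H)/C(q)\}\le t(1+H/B)$. Both directions now follow from (B.1). ∎

### B.2 The pacing phase

Put $v=V_+/T$, $p=V_+/B$ and $E_0=\sqrt{KHT}+KS$. For either sign of $V$,
$$v=\min_{\lambda\ge0}\{\lambda b+J(\lambda)_+\},\quad\text{with a minimizer }\lambda^*\le p.\tag{B.2}$$
An *update* is either a credited pacing episode, with increment $g_t=G^c-b$, or one pass of the pacing loop, with $g_t=-b$. Let $Z_t$ be the queue after update $t$, and let $\bar Z=\max_tZ_t$.

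**Lemma B.1.** We have $p\bar Z\lesssim E_0+p\Gamma\ell$. If there are $N$ updates in total, the credited pacing reward is at least $Nv-O(E_0+p\Gamma\ell)$.

*Proof.* Episodes contribute at most $2B$ to $\sum_t|g_t|$. Loop passes that lower $Z$ by the full amount $b$ contribute at most $B$, since the total increase of $Z$ is at most $B$. There is at most one other pass per episode. Thus $\sum_t|g_t|\le4B$.

Let $\Phi(z)=e^{\eta z}-1-\eta z\ge0$, so that $\Phi'=\phi$. Put $Y=e^{\eta\bar Z}$ and $\lambda_t=\phi(\lfloor Z_{t-1}\rfloor)\le\eta Y$. By the mean value theorem,
$$\Phi(Z_t)-\Phi(Z_{t-1})\le\Phi(Z_{t-1}+g_t)-\Phi(Z_{t-1})=g_t\phi(z)$$
for some $z\le\bar Z$ within $2H$ of $\lfloor Z_{t-1}\rfloor$. We have $\phi'\le\eta^2Y$ below $\bar Z$, and $\Gamma^2\ge HB$. So for every prefix of $N$ updates,
$$\Phi(Z_N)\le\sum_{t\le N}\lambda_tg_t+8HB\eta^2Y\le\sum_{t\le N}\lambda_tg_t+Y/8.$$

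At a played episode, $J_k(\lambda_t)\ge J(\lambda_t)_+$, so (B.2) gives $J_k(\lambda_t)+\lambda_tG_k^c\ge v+\lambda_tg_t$. At a loop pass, $J(\lambda_t)<0$, so (B.2) gives $0\ge v+\lambda_tg_t$. Let $I$ be the episodes among the first $N$ updates. Sum these inequalities and apply (A.8), whose right side is at most $E_0+\eta Y\Gamma=E_0+Y/8$. This gives
$$r_I\ge Nv+\Phi(Z_N)-E_0-Y/4.\tag{B.3}$$
Projection only raises the queue, so $c_I\le Nb+Z_N$. Hence (A.9) at $\lambda^*$ gives
$$r_I\le Nv+p(Z_N+\Gamma)+E_0.$$

Compare the two bounds at a time when $Z_N=\bar Z=8\Gamma\log Y$. With $\theta=1+8p\Gamma$,
$$\tfrac34Y\le2E_0+\theta(1+\log Y)\le2E_0+\tfrac14Y+\theta\log(4\theta).$$
Since $\Gamma\le2B$ and $V\le HT$, we have $\log(4\theta)\le\ell$. Therefore $Y\le4E_0+2\theta\ell$, and $p\bar Z\le\theta\log Y\le Y/4+\theta\ell$. As $\ell\le E_0$, this proves the first claim. The second follows from (B.3) at the final update. ∎

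*Proof of Theorem 5.1.* Since $J_k(0)\ge J(0)\ge0$, the pacing phase never ends. If all $T$ episodes are credited, then $Nv\ge V$. Otherwise the credited cost exceeds $B-H$, so $Nb\ge B-H-\bar Z$ and $Nv\ge V-p(H+\bar Z)$. In both cases Lemma B.1 gives $V-\mathsf{Rew}_T\lesssim E_0+p\Gamma\ell$. The error in Lemma 3.1(c) is no larger. Substituting the definitions of $E_0$, $p$ and $\Gamma$ completes the proof. ∎

### B.3 The exit phase

Suppose $V=-L<0$. In this subsection write
$$\bar L=L+1,\qquad\mathcal E=\mathcal E(\bar L)\le2\mathcal E(L),\qquad\epsilon=\mathcal E/\bar L,\qquad\rho=\bar L^{1/3}\mathcal E^{2/3}=\bar L\epsilon^{2/3}.$$
By optimism, a negative score for exit $i$ implies $u<L_i$. So before commitment we have $u\le\bar L<3HT$, and the chosen exit has a nonnegative score.

The definitions and $KS\le B\le HT$ give
$$KS\le\sqrt{\bar KB}\,(\bar K/B)^{1/4},\qquad\mathcal E\ge(1+\bar L/B)\sqrt{\bar KB},\qquad\bar K/B\le\min\{1,\epsilon^2\}.$$
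It follows that $1\le(1+\bar L/B)KS\le\mathcal E\min\{1,\sqrt\epsilon\}$.

Let $I$ be an initial segment of the credited episodes of exit $i$. Let $x$ be the value of $x_i$ after $I$, and put $z=\max\{n_I/T,c_I/B\}$. Then $x\le z\le1$, and
$$\mathrm{err}_H(I,\bar L/B)\le\psi(z):=\mathcal E\big(\sqrt z+\min\{1,\sqrt\epsilon\}\big)\in[1,2\mathcal E].$$
Doubling the price bound at most doubles this error.

Let $u_k$ be the level at which episode $k$ is played, and $\chi_k$ its increment to $x_i$. For either exit, a nonnegative score says that $J_k(\lambda_k)+\lambda_kG_k^c\ge-u_k\chi_k$. Hence, whenever all $u_k\le\bar L$ on $I$, (A.8) gives
$$-r_I\le\sum_{k\in I}u_k\chi_k+\psi(z)\le\bar Lx+\psi(z).\tag{B.4}$$

**Lemma B.2 (Progress certifies an exit).** Suppose $\epsilon\le1$ and $I$ precedes any commitment. With $w_i=\min\{L_i,2\bar L\}$,
$$(w_i-L)\,x\le4\mathcal E\big(\sqrt x+9\sqrt\epsilon\big).$$

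*Proof.* Apply (A.9) at $\lambda=0$, where $J(\lambda)=-L_{\rm wait}/T$. Apply it also at $\lambda=-w_{\rm burn}/B$, where $J(\lambda)\le0$. Together these give
$$-r_I\ge\max\{w_{\rm wait}n_I/T,\ w_{\rm burn}c_I/B\}-2\psi(z)\ge\max\{Lz,\ w_ix\}-2\psi(z).$$
Compare this with (B.4), using $x\le z\le1\le\psi(z)$, to get
$$(w_i-L)x\le4\psi(z),\qquad\bar L(z-x)\le5\psi(z).$$
The second inequality reads $z\le x+5\epsilon\sqrt z+5\epsilon^{3/2}$. Hence
$$\sqrt z\le5\epsilon+\sqrt{x+5\epsilon^{3/2}}\le\sqrt x+8\sqrt\epsilon.$$
Substitute this into the first inequality. ∎

*Proof of Theorem 5.2.* By Lemma B.1, the pacing phase loses $O(E_0)=O(\mathcal E)$. By Lemma 3.1, $\mathrm{OPT}_{\rm HS}\le-L+O(\mathcal E)$. It remains to bound the losses of the two exits.

If $\epsilon>1$, then $\tau(u)>1$ for all $u\le\bar L$, so there is no commitment. By (B.4), each exit loses at most $3\mathcal E$, and we are done. Assume from now on that $\epsilon\le1$. Then $\bar L\ge\mathcal E\ge2$, so $\bar L\le2L$.

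**An exit that receives the commitment.** The function $\tau$ is decreasing, so at commitment $1\ge x_i\ge25\epsilon^{2/3}$. In particular $\rho\le\bar L/25$. Lemma B.2 gives
$$w_i-L\le4\mathcal E\Big(\frac{\epsilon^{-1/3}}5+\frac{9\epsilon^{-1/6}}{25}\Big)\le3\rho.$$
Thus $w_i<2\bar L$, which forces $L_i=w_i\le L+3\rho$. Afterwards $u\le L_i+1\le1.12\bar L<3HT$, so the chosen score stays nonnegative. Apply (A.8) with price bound $2\bar L/B$ to all credited episodes of this exit. Their total loss is at most
$$L_i+1+2\psi(1)\le L+3\rho+5\mathcal E.$$

**An exit that does not.** Consider its last credited episode, and let $u'\le\bar L$ be the level when that episode began. The commitment test failed at that time. So the earlier episodes of this exit have levels at most $u'$ and total progress below $\tau(u')$. The function $u\tau(u)$ is increasing, and the last episode adds progress at most $H/B$. By (B.4), this exit loses at most
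$$u'\tau(u')+\bar LH/B+2\mathcal E\le25\rho+3\mathcal E.$$

At most one exit receives the commitment, so the regret is $O(\mathcal E+\rho)$.

**A large gap.** If $\Delta\le3\rho$, then $\rho=\bar L\mathcal E^2/\rho^2\le9\bar L\mathcal E^2/\Delta^2$, and the theorem follows.

Otherwise the worse exit $j$ never receives the commitment, so $u\le\bar L$ throughout. By (B.4), the better exit loses at most $\bar L+2\mathcal E$. Since $w_j-L\ge\Delta$, Lemma B.2 bounds the credited progress of the worse exit by
$$x\lesssim\frac{\mathcal E^2}{\Delta^2}+\frac{\mathcal E\sqrt\epsilon}\Delta\lesssim\frac{\mathcal E^2}{\Delta^2}+\epsilon.$$
By (B.4), that exit loses $O(\bar L\mathcal E^2/\Delta^2+\mathcal E)$. This proves the second branch. ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 Construction and testing

Put $H'=\lfloor H/3\rfloor\ge H/4$, and let $d$ be the largest integer with $2^{d+1}+3\le S$. The states are a start state, a complete binary tree of depth $d$, and two absorbing states labelled $0$ and $1$.

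During the first $H'$ stages, action $1$ keeps the agent at the start, and every other action moves it to the root. Inside the tree, action $1$ goes left and the others go right. An action at a leaf tosses a coin $X\in\{0,1\}$ and leads to absorbing state $X$.

An *arm* consists of a departure stage, a leaf, and an action at that leaf. There are $N=H'2^dA\ge HSA/32$ arms. An agent that has not departed by stage $H'$ stays at the start, and we call this choice *arm 0*. We can remove arm 0 by forcing departure at stage $H'$.

Episode totals are paid evenly over the last $H'$ stages. The toss precedes these stages because $d+1\le H/3$. Nothing informative is seen before the toss, so we may assume that the learner chooses its arm before the episode. We use $n,y,\zeta,R_k$ from Section B.1, with this choice included in the past.

Fix $0<\Delta\le|V_0|/10$, and put $\gamma=\min\{\kappa,H'\}\ge\kappa/4$. In instance $M_0$, every coin has mean $p$. In instance $M_i$, the coin of arm $i$ has mean $p'$ instead. There are three versions of the payments.

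| Version | Cost | Reward | $p$ | $p'$ |
|---|---|---|---|---|
| cost | $\gamma X$ | $\frac{4(V_0-\Delta)}T$ | $\frac{4b}\gamma$ | $p\,\frac{V_0-\Delta}{V_0+\Delta}$ |
| reward | $4b$ | $\frac{4(V_0-\Delta)}T+H'(X-\frac12)$ | $\frac12$ | $\frac12+\frac{8\Delta}{H'T}$ |
| free | $0$ | $\frac{V_0-\Delta}T+H'(X-\frac12)$ | $\frac12$ | $\frac12+\frac{2\Delta}{H'T}$ |

All totals have modulus at most $H'$. In the first two versions, arms $1,\dots,N$ have mean cost in $[3b,5b]$. Their ratio $BR/C$ equals $V_0+\Delta$ for arm $i$ of $M_i$, and $V_0-\Delta$ otherwise.

We use the cost version when the second term of $\mathcal E_*$ is the larger. In that case $b\le\gamma/8$, because otherwise this term would be at most $(\sqrt{32}/40)\sqrt{H^3SAT}$. Hence $p\le1/2$ and $p'\in[9p/11,11p/9]$. When the first term is the larger, we use one of the other versions. In every case, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ gives
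$$\mathrm{kl}(p,p')\le\frac{c_2N\Delta^2}{T\mathcal E_*^2}\tag{C.1}$$
for a universal constant $c_2\ge1$.

**Lemma C.1.** Let $n_0\le T\mathcal E_*^2/(12c_2\Delta^2)$ be a positive integer. Stop the history at the $n_0$-th pull of arms $1,\dots,N$, or at the end of play if that comes first. Let $N_i$ count the pulls of arm $i$ in the stopped history. For some $i$, we have $\mathbb E_0N_i\le n_0/N$, and the laws of the stopped history under $M_0$ and $M_i$ are within total variation $1/4$.

*Proof.* Choose $i$ by averaging. The chain rule and (C.1) bound the relative entropy by $\mathbb E_0[N_i]\,\mathrm{kl}(p,p')\le1/12$. Apply Pinsker's inequality. ∎

Put $\sigma=H+|V_0|\sqrt{H/B}\le\mathcal E_*/\sqrt S$. By Lemma 3.1 and (B.1), each instance below satisfies
$$\mathbb E[\mathrm{Reg}_{\rm HS}]\ge V-\mathbb E\sum_{k\le n}R_k-O(\sigma),\qquad|V_0|\,\mathbb E\zeta=O(\sigma).\tag{C.2}$$
For $S$ above a universal constant, these $O(\sigma)$ terms are at most half of the main terms obtained below.

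### C.2 The price of braking

*Proof of Theorem 6.2.* Remove arm 0 and use the cost version or the free version. Both have braking cost $\kappa$, and $M_i$ has fluid value $V_0+\Delta$. Take $\Delta=\mathcal E_*/\sqrt{c_2}$ and $n_0=\lfloor T/12\rfloor$. The standing assumptions imply $T\ge12$, so $n_0\gtrsim T$.

Choose $i$ by Lemma C.1. Then $\mathbb E_iN_i\le n_0(1/N+1/4)\le0.3n_0$. If $n<n_0$, then $y\le1/2$, and (B.1) forces $\zeta\ge1/2$. This has probability at most $2\sqrt{2H/B}\le0.1$, because $\mathcal E_*\le|V_0|/100$ implies $B\ge10^4H$. So the number $n'$ of pulls of arms other than $i$ satisfies $\mathbb E_in'\ge n_0/2$.

In the free version, each such pull adds $2\Delta/T$ to the expected regret. In the cost version,
$$\sum_{k\le n}R_k=(V_0+\Delta)y-\frac{8\Delta n'}T,\qquad1-\zeta\le y\le1+\zeta+\frac HB.$$
The lower bound on $y$ uses $y\ge3n/T$ and (B.1). By (C.2), the expected regret is $\Omega(\Delta)-O(\sigma)\gtrsim\mathcal E_*$. ∎

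### C.3 The price of commitment

*Proof of Theorem 6.3.* Use the cost version or the reward version, and give arm 0 reward $-L_0/T$ and cost $0$. Then $L_{\rm wait}=L_0$. Also $L_{\rm burn}=L_0+\Delta$ in $M_0$, and $L_{\rm burn}=L_0-\Delta$ in $M_i$.

Let $n_{\rm w}$ count the pulls of arm 0 and $n_{\rm b}$ the other pulls. Then $3n_{\rm b}/T\le y\le5n_{\rm b}/T$, and
$$F:=-\sum_{k\le n}R_k\ge L_0n_{\rm w}/T+L_{\rm burn}\,y.$$
If $n=T$, then $n_{\rm w}/T\ge1-y/3$, so $F\ge L_0(1+y/2)$. Otherwise $y\ge1-\zeta$. Thus on every path,
$$F\ge\min\Big\{L_0+\frac{L_0y}2,\ \ L_{\rm burn}+\frac{L_0n_{\rm w}}T\Big\}-2L_0\zeta.\tag{C.3}$$

Take $n_0=\lfloor T\mathcal E_*^2/(12c_2\Delta^2)\rfloor\le T/12$. Rounding loses at most a factor $2$, since $T\mathcal E_*^2/\Delta^2\ge T\mathcal E_*/L_0\ge\sqrt S$. Choose $i$ by Lemma C.1, and let $\mathcal A=\{n_{\rm b}\ge n_0\}$. Then $\mathbb P_0(\mathcal A)+\mathbb P_i(\mathcal A^c)\ge3/4$.

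In $M_0$ the fluid value is $-L_0$, and (C.3) gives
$$F\ge L_0+\min\{\Delta,\,L_0n_0/T\}\mathbf 1_{\mathcal A}-2L_0\zeta.$$

In $M_i$ the fluid value is $-(L_0-\Delta)$. On $\mathcal A^c$ we have $y\le1/2$. So either $n=T$ and $F\ge L_0$, or $\zeta\ge1/2$ and $F\ge0\ge L_0-2L_0\zeta$. Using (C.3) on $\mathcal A$, we obtain
$$F\ge L_0-\Delta+\Delta\mathbf 1_{\mathcal A^c}-2L_0\zeta.$$

By (C.2), the two expected regrets sum to at least $\frac34\min\{\Delta,L_0n_0/T\}-O(\sigma)$. The minimum has order $\min\{\Delta,L_0\mathcal E_*^2/\Delta^2\}\ge\mathcal E_*$, so it dominates the $O(\sigma)$ term. ∎

*Proof of Proposition 6.1.* Take $T$ large, and use the example of Section 1 with a Bernoulli burn loss of mean $\frac12\pm T^{-1/3}$. Then $L_{\rm wait}=L_0=T/8$ and $L_{\rm burn}=L_0\pm\Delta$, with $\Delta=T^{2/3}/4$. Also $y=4n_{\rm b}/T$ and $\zeta=0$, so (C.3) holds by the same argument.

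Let $n_0=\lfloor T^{2/3}/200\rfloor$. One fully observed episode has relative entropy at most $17T^{-2/3}$ between the two instances. So the laws of the first $n_0$ episodes are within total variation $1/4$.

Let $\mathcal A$ be the event that at least half of those episodes burn. By (C.3), $F\ge|V|$ on every path. Moreover, $F-|V|\ge\min\{\Delta,n_0/16\}$ on $\mathcal A$ in the plus instance, and on $\mathcal A^c$ in the minus instance. These two events have probabilities summing to at least $3/4$. Lemma 3.1 and (B.1) convert $\mathbb EF-|V|$ into expected regret with error $O(\sqrt T)$. ∎

### C.4 The lower bounds in Table 1

The bottom-right entry is Theorem 6.3 with $L_0=HT/40$ and $\Delta=L_0^{1/3}\mathcal E_*^{2/3}$.

For the other entries, use Theorem 6.2 with $V_0=HT/40$. Take $\kappa=1$ for the first row and $\kappa=H$ otherwise. Rewards in the cost version are nonnegative. In the free version, shift the reward to $H'X$. This leaves the regret unchanged, because there are no costs. When $\kappa=1$, charge the cost $X$ of the cost version at the toss itself.

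Now add skipping, or a null action when $\kappa=1$. This cannot lower $\mathrm{OPT}_{\rm HS}$. Any learner with the added option can be simulated without it:

- Omit the episodes that it skips or quits before the toss.
- Finish the episodes that it quits after the toss, which adds no cost.
- Play arbitrarily once the simulation is over.

Rewards are nonnegative, so the simulator earns at least as much as the learner. The lower bounds therefore carry over. ∎
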